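# A short proof of the running time bounds for the weight set decomposition of a triobjective mixed-integer problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Halffmann, Dietz, Przybylski, and Ruzika showed that the weight set decomposition of a triobjective mixed-integer linear problem can be computed in time $\mathcal O(v^2\, T_{WS})$, where $v$ is the number of extreme supported nondominated images and $T_{WS}$ is the time for one weighted sum problem. With a lexicographic solver, they also bound the delay linearly in the number of images found. We give a short proof of both bounds by means of a simpler algorithm. Each component is cut out of the weight triangle by testing the corners of a polygon, and the analysis rests on the fact that a cut creates at most two corners. The proof uses no line search, no convex hull algorithm, and no planarity argument, and a weighted sum solver suffices for the delay bound. It applies to feasible problems with rational data and objectives bounded from below, with arithmetic outside the solver counted at unit cost. A variant based on Euler's formula extends the total time bound to real data, provided the convex hull of the images is a polyhedron.

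**Keywords** Multiobjective optimization · Weight set decomposition · Weighted sum method · Output-sensitive complexity

## 1 Introduction

A common way to handle several objectives is to minimize a weighted sum of them. Since the appropriate weights are rarely known in advance, one would like to know the outcome for all weights at once. The *weight set decomposition* provides this information. It assigns to every extreme supported nondominated image its *component*, the set of weights for which the image is optimal. For three objectives, the normalized weights form a triangle and the components are convex polygons.

The number $v$ of components can be exponential in the size of the input, so running times are measured in terms of $v$. The main theorem of Halffmann, Dietz, Przybylski, and Ruzika [14, Theorem 4.7] bounds the total time by $\mathcal O(v^2\,T_{WS})$. For a solver of lexicographic weighted sum problems with running time $T_{WS\text{-}lex}$, it also bounds the $i$th delay by $\mathcal O(v^i\,T_{WS\text{-}lex}+T_{WS\text{-}lex})$, where $v^i$ is the number of extreme supported nondominated images found so far. This article gives an elementary proof of these guarantees.

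### 1.1 Related work

Two objectives are handled by Dichotomic Search [1]. For three objectives, or equivalently two parameters, most methods follow one of two approaches; see the survey of Nemesch et al. [16].

The first approach explores the weight set along lines. Gusfield [13] finds the edges of a component by shooting rays. Przybylski, Gandibleux, and Ehrgott [18] shrink supersets of the components by searching along their edges. Halffmann et al. [14] enlarge subsets of the components, one component at a time, by searching perpendicular to and along their edges.

The second approach maintains a three-dimensional polyhedron that represents all known images, and solves weighted sum problems at its vertices. It goes back to Fernández-Baca and Srinivasan [10] and to the probing method of Dobkin, Edelsbrunner, and Yap [9]. In multiobjective optimization it is known as the dual Benson algorithm. Bökler and Mutzel [3] prove that it runs in output polynomial time, and in incremental polynomial time with a lexicographic solver. Mixed-integer versions appear in [4, 19], and Nemesch et al. [17] give a recent general analysis. This is the shortest route to output-sensitive bounds that we know of in the literature.

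Testing the corners of a superset of a region is also an established idea. Cheng [6] uses it for the value function of a partially observable Markov decision process. Sainlot, Nivoliers, and Attali [20] use it to clip Voronoi cells. Csirmaz [8] states it for an abstract separation oracle and bounds the number of cuts by showing that no facet, or no face, is met twice. Our clipping procedure is a planar instance of this scheme.

### 1.2 Our contribution

We show that corner testing, applied to one component at a time, yields all guarantees of [14, Theorem 4.7] through three observations:

- Within one component, no image cuts twice, and a cut creates at most two corners.
- Once every image that made a cut has been processed, the components cover the weight set.
- The work done at any moment is at most quadratic in the number of images known at that moment.

The theorem in [14] is formulated for the WSD-Approx Algorithm. We obtain its guarantees with a different algorithm and make no new claim about WSD-Approx itself. Like WSD-Approx, our algorithm can compute a single component and provides inner approximations along the way.

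Apart from corner testing, we borrow two standard devices: breaking ties by perturbing the objective [12] (see also [11]), and regulating delays by holding back output [5]. Our contribution is the resulting short analysis. Beyond elementary facts on polyhedra, the main proof cites only the textbook bound on the size of the generators of a mixed-integer hull.

Section 2 fixes notation and assumptions, and Section 3 provides three building blocks. Section 4 proves the main theorem, gives an example and the variant for real data, and compares the proof with earlier ones. Section 5 concludes.

## 2 Preliminaries

We consider the problem

$$\min\ Cx\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}: Ax\le b\},\tag{MOP}$$

where $C$ has three rows. The elements of $Y:=\{Cx:x\in X\}$ are called *images*. The *weight set* is the triangle $\Lambda:=\{\lambda\in\mathbb R^3_{\ge}:\lambda_1+\lambda_2+\lambda_3=1\}$. An image $y$ is *optimal for* $\lambda$ if it minimizes $\lambda^\top y$ over $Y$. With

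$$H(y,y'):=\{\lambda\in\Lambda:\lambda^\top y\le\lambda^\top y'\},$$

the *component* of $y$ is the convex set $\Lambda(y):=\bigcap_{y'\in Y}H(y,y')$.

We assume that $X\neq\emptyset$ and that each objective is bounded from below on $X$. Otherwise some weight has no optimal image, and no decomposition exists. Except in Section 4.3, the data are rational and have encoding length $L$.

**Theorem 2.1** (Meyer [15]; see [7, Sect. 4.8] for the size bound) *There are finite sets $V\subseteq X$ and $R\subseteq\mathbb Q^{n_1+n_2}$ with $\operatorname{conv}X=\operatorname{conv}V+\operatorname{cone}R$ whose elements have encoding length bounded by a fixed polynomial in $L$.*

Since the objectives are bounded from below, $CR\subseteq\mathbb R^3_\ge$. Hence $Y^+:=\operatorname{conv}Y+\mathbb R^3_\ge$ equals $\operatorname{conv}(CV)+\mathbb R^3_\ge$, and its vertices are images in $CV$.

An image is *extreme supported nondominated*, or *extreme* for short, if it is optimal for a positive weight and is not a convex combination of other nondominated images. The extreme images are exactly the vertices of $Y^+$. Indeed, a vertex is the unique minimizer for an open set of nonnegative vectors. Conversely, an image that is optimal for a positive weight lies in a bounded face and is therefore a convex combination of vertices. Writing $Y_{ESN}$ for the set of extreme images and $v:=|Y_{ESN}|$, we have

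$$Y\subseteq Y^+=\operatorname{conv}Y_{ESN}+\mathbb R^3_\ge .\tag{1}$$

The *weight set decomposition* is the family of the components $\Lambda(y)$ with $y\in Y_{ESN}$.

**Observation 2.2** *An image $y$ is extreme if and only if $\dim\Lambda(y)=2$. In this case it is the only optimal image for some weight.*

**Proof** For a vertex $y$, normalize the open set of vectors just mentioned. Conversely, the face of $Y^+$ that is optimal for three linearly independent weights in $\Lambda(y)$ is $\{y\}$. $\square$

By Theorem 2.1, there is an integer $K=2^{g(L)}$, with $g$ a fixed polynomial, such that every extreme image has the form

$$a/d\quad\text{with}\quad a\in\mathbb Z^3,\quad d\in\mathbb Z,\quad |a_j|\le K,\quad 1\le d\le K.\tag{2}$$

We are given a *weighted sum algorithm* that returns an optimal image for a given weight and may break ties arbitrarily. Let $T_{WS}$ bound the time of one call, including reading the instance and writing the image in binary. As in [14], one bound is used for all weights that occur, and arithmetic operations and comparisons outside this algorithm have unit cost. Rational numbers are kept in lowest terms. All numbers in Section 4.1, including the weights, have length polynomial in $L$, so the statements on polynomial time also hold in the bit model.

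The $i$th *delay* is the time from the $i$th output to the next output or to termination. The $0$th delay is the time until the first output. An algorithm runs in *output polynomial time* if its total time is polynomial in the lengths of input and output. It runs in *incremental polynomial time* if every delay is polynomial in the lengths of the input and of the preceding output.

## 3 Foundations

### 3.1 Clipping

Let $\mathrm{Solve}(\lambda)$ be a routine that returns an optimal image for $\lambda$. The following procedure computes one component.

```
Algorithm 1  Clip
Require: an image y with Λ(y) ≠ ∅
Ensure:  Λ(y)
1: P ← Λ
2: while P has an untested corner λ do
3:     mark λ as tested;  y' ← Solve(λ)
4:     if λᵀy' < λᵀy then P ← P ∩ H(y, y')      ("y' cuts at λ")
5: return P
```

We keep the corners of $P$ in a cyclic doubly linked list and the untested corners in a second doubly linked list. The corners removed by a cut are consecutive and include $\lambda$, so they are found by walking from $\lambda$ in both directions.

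A run thus consists of *steps*, each of which either tests one corner or deletes one corner. Setting up $P$ and inserting new corners are charged to a test. Apart from the call of Solve, a step needs $\mathcal O(1)$ operations.

**Proposition 3.1** *In a run of Clip, the following statements hold.*

1. *The cutting images have pairwise different components. In particular, no image cuts twice.*
2. *As long as at most $c$ cuts have been made, at most $2c+3$ corners have been created and at most $2(2c+3)$ steps have been performed.*
3. *If the run terminates, it returns $\Lambda(y)$.*

**Proof** 1. Suppose that $y'$ cuts and that later $y''$ cuts at $\lambda$. Then $\lambda\in H(y,y')$, so $\lambda^\top y''<\lambda^\top y\le\lambda^\top y'$. Hence $\lambda\in\Lambda(y'')\setminus\Lambda(y')$.

2. The triangle has three corners, and intersecting a convex polygon with a half-plane creates at most two new ones. Every corner is tested at most once and deleted at most once.

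3. We always have $\Lambda(y)\subseteq P$. A tested corner either lies in $\Lambda(y)$ or is cut off at once. At termination, all corners of $P$ therefore lie in the convex set $\Lambda(y)$, which gives $P\subseteq\Lambda(y)$. $\square$

### 3.2 Covering

The next statement certifies that no component is missing.

**Proposition 3.2** *Let $S$ be a finite nonempty set of images. Suppose that, for every $y\in S$, the component $\Lambda(y)$ is the intersection of $\Lambda$ with some of the sets $H(y,y')$, $y'\in S$. Then $\Lambda=\bigcup_{y\in S}\Lambda(y)$ and $Y_{ESN}\subseteq S$.*

**Proof** Given $\lambda\in\Lambda$, choose $y\in S$ that minimizes $\lambda^\top y$ over $S$. Then $\lambda\in H(y,y')$ for all $y'\in S$, so $\lambda\in\Lambda(y)$. Thus $S$ contains an optimal image for every weight. By Observation 2.2, it contains every extreme image. $\square$

### 3.3 Tie-breaking

The weighted sum algorithm may return images that are not extreme. The usual lexicographic perturbation prevents this. Put $M:=2K^2+1$.

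**Proposition 3.3** *Let $\lambda\in\Lambda$ be rational, let $q$ be a positive integer with $q\lambda\in\mathbb Z^3$, and let*

$$w:=M^3q\lambda+(M^2,M,1)^\top .$$

*Then exactly one image minimizes $w^\top y$. This image is extreme and optimal for $\lambda$.*

**Proof** Let $y\in Y_{ESN}$ have the lexicographically smallest tuple $(\lambda^\top y,y_1,y_2,y_3)$. By (1), $y$ is optimal for $\lambda$.

Let $y'$ be another extreme image, and let $d,d'$ be the denominators of $y,y'$ in (2). The vector $u:=dd'(y'-y)$ is integral with $|u_j|\le M-1$. By the choice of $y$, the first nonzero integer among $q\lambda^\top u,u_1,u_2,u_3$ is positive. Since $(M-1)(M^{k-1}+\dots+1)<M^k$, we obtain

$$w^\top u=M^3\,q\lambda^\top u+M^2u_1+Mu_2+u_3>0 .$$

So $y$ is the unique minimizer in $Y_{ESN}$. As $w$ is positive, (1) shows that it is the unique minimizer in $Y$. $\square$

## 4 Algorithm

### 4.1 Presentation of the algorithm and correctness

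In this subsection, $\mathrm{Solve}(\lambda)$ is one call of the weighted sum algorithm with the normalized vector $w$ of Proposition 3.3, where $q$ is the product of the denominators of $\lambda$. It always returns an extreme image. The number $M$ is computed once, by repeated squaring, in $\mathcal O(L)\subseteq\mathcal O(T_{WS})$ operations.

```
Algorithm 2  Decompose
Require: an instance of (MOP)
Ensure:  the extreme images and their components
1: S ← the list containing Solve((1/3, 1/3, 1/3))
2: for each y in S, including those appended later, do
3:     P(y) ← Clip(y), appending every cutting image to S
              as soon as it is found, unless it is already in S
4: return S and all P(y)
```

We count line 1 as one step.

**Lemma 4.1** *At any moment after line 1, at most $7|S|^2$ steps have been performed. Each step takes time $\mathcal O(T_{WS})$.*

**Proof** Let $s:=|S|$. At most $s$ runs of Clip have been started. In the run for $y$, the cutting images are distinct elements of $S\setminus\{y\}$, so there have been at most $s-1$ cuts. By Proposition 3.1, the number of steps is at most

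$$1+s\cdot 2(2s+1)\le 7s^2 .$$

A step consists of $\mathcal O(1)$ operations, at most one call of the weighted sum algorithm, and at most one look-up and insertion in $S$. With a balanced search tree, the latter cost $\mathcal O(1+\log s)$ comparisons. Every element of $S$ was written by a call of duration at most $T_{WS}$, so $s\le 2^{\mathcal O(T_{WS})}$. The look-up therefore also takes time $\mathcal O(T_{WS})$. $\square$

Every corner is the intersection of two lines, each of which bounds $\Lambda$ or a set $H(y,y')$ with $y,y'$ extreme. By (2), all corners and all vectors $w$ have length polynomial in $L$, as claimed in Section 2.

**Theorem 4.2** *Algorithm 2 terminates after at most $7v^2$ steps with $S=Y_{ESN}$ and $P(y)=\Lambda(y)$ for all $y\in S$.*

**Proof** We always have $S\subseteq Y_{ESN}$, so Lemma 4.1 gives the bound on the number of steps. By Proposition 3.1, $P(y)=\Lambda(y)$. This polygon was obtained from $\Lambda$ by intersecting with sets $H(y,y')$ with $y'\in S$. Proposition 3.2 gives $Y_{ESN}\subseteq S$. $\square$

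We now obtain the main result. As in the delay bound of [14], a *lexicographic algorithm* minimizes a given weighted sum first and one or more tie-breaking objectives afterwards. Its running time is denoted by $T_{WS\text{-}lex}$.

**Theorem 4.3** *Let (MOP) be a feasible triobjective problem with rational data and objectives bounded from below.*

1. *Algorithm 2 returns $Y_{ESN}$ and the weight set decomposition in time $\mathcal O(v^2\,T_{WS})$. If the weighted sum algorithm runs in output polynomial time, so does Algorithm 2.*
2. *The output can be scheduled so that the $i$th delay is in $\mathcal O(v^i\,T_{WS}+T_{WS})$, where $v^i$ is the number of extreme images reported so far. If the weighted sum algorithm runs in polynomial time, Algorithm 2 then runs in incremental polynomial time.*
3. *The same statements hold for a lexicographic algorithm, with $T_{WS\text{-}lex}$ in place of $T_{WS}$.*

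**Proof** 1. The time bound follows from Lemma 4.1 and Theorem 4.2. The weights passed to the weighted sum algorithm and the images it returns have polynomial length. If it is output polynomial, the total time is therefore $v^2$ times a polynomial in $L$.

2. Report the $i$th element of $S$ right after step $7i^2$. It exists at that moment, because Lemma 4.1 gives $7i^2\le7|S|^2$. While the computation lasts, the $i$th delay comprises at most

$$7(i+1)^2-7i^2=14i+7$$

steps, and $v^i=i$. When the computation ends, report the remaining images one by one, and then the polygons. Each polygon has at most $2v+1$ corners and is written after all $v$ images have been reported. These delays therefore obey the bound as well.

3. A lexicographic algorithm is in particular a weighted sum algorithm. $\square$

The number of images reported never exceeds the number found, so statements 2 and 3 imply the delay bound of [14].

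**Remark 4.4** For a single extreme image $y$, Clip computes $\Lambda(y)$ with at most $2v+1$ calls. At every stage, $P$ contains $\Lambda(y)$. The corners that have passed their test are extreme points of $P$ lying in $\Lambda(y)$, and hence vertices of $\Lambda(y)$. As soon as there is one such corner, their convex hull is an inner approximate component in the sense of [14, Definition 3.1].

### 4.2 Illustrative example

The assignment instance used in [14, 18] has the extreme images

$$y^1=(9,13,16),\quad y^2=(19,11,17),\quad y^3=(18,20,13),\quad y^4=(14,20,14),\quad y^5=(20,17,14).$$

Writing weights up to scaling, a run of Clip for $y^1$ begins as follows.

| Tested corner | Outcome | New corners |
|---|---|---|
| $(1,0,0)$ | $y^1$ is optimal | none |
| $(0,1,0)$ | $y^2$ cuts | $(1,5,0)$, $(0,1,2)$ |
| $(0,0,1)$ | $y^3$ cuts | $(1,0,3)$, $(0,3,7)$ |
| $(1,0,3)$ | $y^4$ cuts | $(2,0,5)$, $(7,3,28)$ |
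| $(0,3,7)$ | $y^5$ cuts | $(2,15,41)$ |

The last cut passes through the existing corner $(0,1,2)$ and so creates only one new corner. The five untested corners then pass their tests. After ten calls, $\Lambda(y^1)$ is known to be the hexagon with corners $(1,0,0)$, $(1,5,0)$, $(0,1,2)$, $(2,15,41)$, $(7,3,28)$, $(2,0,5)$.

### 4.3 A variant without perturbation

Theorem 4.3 does not depend on this subsection. We show here that the total time bound needs neither rational data nor perturbed weights if one is willing to use Euler's formula. The count of faces follows [8], and inequality (3) below is related to [14, Theorem 3.8].

**Proposition 4.5** *Let (MOP) be feasible, with real data and objectives bounded from below, and let $\operatorname{conv}Y$ be a polyhedron. Let Solve return an arbitrary optimal image. Then $Y_{ESN}$ and the weight set decomposition can be computed with $\mathcal O(v^2)$ calls of Solve and $\mathcal O(v^2)$ further arithmetic operations and comparisons.*

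**Proof** The set $Y^+$ is again a polyhedron with recession cone $\mathbb R^3_\ge$ whose vertices are images. Hence (1), Observation 2.2, and Propositions 3.1 and 3.2 remain valid.

The homogenization of $Y^+$ is a cone over a 3-polytope with $v+3$ vertices. By Euler's formula, a 3-polytope with $N$ vertices has at most $3N-6$ edges and $2N-4$ facets [21], so $Y^+$ has $\mathcal O(v)$ faces. The component of an image depends only on the smallest face containing that image. By Proposition 3.1, every run of Clip thus takes $\mathcal O(v)$ steps.

Suppose that $y'$ cuts at $\lambda$ in the run for $y$. Let $F\subseteq\Lambda(y)$ be a nonempty convex set on the line $\{\mu:\mu^\top y=\mu^\top y'\}$. Then $\Lambda(y')$ contains both $F$ and the point $\lambda$, which is off that line. Therefore

$$\dim\Lambda(y')>\dim F.\tag{3}$$

To find a first extreme image, run Clip for any answer $y$ of Solve. If $\dim\Lambda(y)<2$, consider the first cut that leaves $P$ without interior points. After it, $P$ lies on the cutting line, so (3) applies with $F=\Lambda(y)$. Restart with the cutting image in place of $y$. After at most two restarts we have $\dim\Lambda(y)=2$, so $y$ is extreme.

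Now run Algorithm 2 from this image with one change. Each edge of $P$ remembers the image whose cut created it, and only the images remembered by the edges of the final polygon are appended to $S$. By (3), with $F$ the edge in question, these images are extreme. Hence there are at most $v$ runs. These images also suffice to cut $\Lambda(y)$ out of $\Lambda$, so Proposition 3.2 gives $S=Y_{ESN}$.

It remains to count the look-ups in $S$. If an edge of $\Lambda(y)$ remembers $y'$, then $y$ and $y'$ are both optimal for two linearly independent weights, so $[y,y']$ is an edge of $Y^+$. There are thus $\mathcal O(v)$ look-ups in total, and each needs $\mathcal O(v)$ comparisons when $S$ is simply scanned. $\square$

### 4.4 Comparison with the literature

The proof in [14] combines an initialization on the boundary of $\Lambda$, two kinds of line search, a separation theorem for recognizing edges, and a bound on the number of searches per edge. Proposition 3.1 replaces all of these. That proof also uses connectivity of the adjacency graph for completeness, and its planarity together with a convex hull algorithm for the running time. Here these roles are taken by Proposition 3.2 and Lemma 4.1. For the delay, [14] appeals to the analysis of lexicographic Dichotomic Search in [2], whereas we use the same inequality as for the total time.

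The dual Benson approach [3, 10, 17] has a short correctness proof, based on the same convexity argument as Proposition 3.1, and it also has to deal with ties. Its running time analysis needs two further tools. One is an algorithm that updates or recomputes the vertices of a three-dimensional polyhedron after each new image. The other is a bound on the number of these vertices, from Euler's formula or the upper bound theorem. Algorithm 2 needs neither, because its polygons are computed independently and never have to be fitted together.

This independence has a price. With a solver that returns extreme images, the dual Benson approach makes only $\mathcal O(v)$ calls for three objectives. Our bound is the $\mathcal O(v^2)$ of [14], and we make no claim about speed in practice.

## 5 Conclusion

We have proved the running time and delay bounds of [14] with an algorithm that clips one triangle per extreme image. A single inequality, that the number of steps never exceeds $7|S|^2$, gives termination, the total time, and the delay. Three objectives enter the count through the fact that a cut creates at most two corners. With more objectives, clipping and covering remain correct, but a cut can create many vertices, so the running time would need a different analysis.
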